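# Minimax Regret in Apple Tasting and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In apple tasting, an online classifier sees the true label only when it accepts an item. For a class of Littlestone dimension $d$, the agnostic regret over $T$ rounds is known to lie between $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$. With full information the logarithm can be removed, and Raman, Subedi, Raman and Tewari (2024) asked whether this is also possible for apple tasting. We show that it is not. For every $d\ge3$, there is a class of Littlestone dimension at most $d$ whose minimax regret is $\Theta(\sqrt{dT\log(2T/d)})$ at every horizon $T\ge d$. The lower bound holds for randomized learners and i.i.d. data, even when the context distribution is known and the labels are a noisy copy of a classifier in the class. More generally, for contextual bandits with $K+1$ actions, the worst-case minimax regret over classes of dimension $d$ is $\Theta(\min\{T,\sqrt{KdT\log(2KT/d)}\})$. We also show that the logarithm is necessary for halfspaces in $\mathbb R^d$, for every $d\ge10$.

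## 1 Introduction

Many classifiers receive feedback on only one of their two decisions. A lender learns whether a loan is repaid only by granting it, and a recruiter learns how a candidate performs only by hiring them. Helmbold, Littlestone and Long (2000) formalized this situation as *apple tasting*. It is a contextual bandit problem with two actions, one of which reveals nothing.

The standard algorithms replace the class of policies by a finite cover and run Exp4 on it (Auer et al., 2002; Beygelzimer et al., 2011; Raman et al., 2024). A class of dimension $d$ has a cover of size roughly $(T/d)^d$, so the regret is of order $\sqrt{dT\log(T/d)}$.

There are two reasons to suspect that this logarithm is an artifact. With full information, the same covering argument produces the same logarithm, and a finer analysis removes it (Alon et al., 2021). In bandits without contexts, the logarithm incurred by exponential weights can also be removed (Audibert and Bubeck, 2009). Raman et al. (2024) left the corresponding problem open: **can a learner with one-sided feedback match the $\sqrt{dT}$ regret of a learner who sees every label?**

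We answer this question in the negative. Our instances hide a small profitable set among many overlapping candidates. The overlap prevents the learner from directing its exploration toward the right candidate until it has gathered an amount of information that is logarithmic in the horizon.

### 1.1 Our results

We determine the minimax regret, up to universal constants, in two settings.

1. We first consider classes of bounded dimension. For every $K\ge1$ and $d\ge3$, we construct a single class with $K+1$ actions and Littlestone dimension at most $d$. For all $T\ge d$, every learner suffers regret of order
$$\rho(K,d,T):=\min\Big\{T,\ \sqrt{KdT\ln(2KT/d)}\Big\}$$
on this class. This matches the covering upper bound. The case $K=1$ is apple tasting.

2. We then consider linear classifiers. For $T\ge d\ge10$, apple tasting with halfspaces in $\mathbb R^d$ and i.i.d. contexts has minimax regret $\Theta(\sqrt{dT\ln(2T/d)})$.

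Table 1 collects the rates. The upper bounds follow from known methods, and our contribution is the lower bounds.

| Feedback | Class | Data | Minimax regret |
|---|---|---|---|
| Full information | Littlestone dimension $d$ | Adversarial | $\Theta(\sqrt{dT})$ (Alon et al., 2021) |
| Apple tasting | Littlestone dimension $d$ | I.i.d., hybrid or adversarial | $\Theta(\sqrt{dT\ln(2T/d)})$ (Theorem 3.4) |
| Apple tasting | Halfspaces in $\mathbb R^d$ | I.i.d. or hybrid | $\Theta(\sqrt{dT\ln(2T/d)})$ (Theorem 4.4) |
| Bandit, $K+1$ actions | Littlestone dimension $d$ | I.i.d., hybrid or adversarial | $\Theta(\rho(K,d,T))$ (Theorem 3.4) |
| Bandit, $K+1$ actions | Natarajan dimension $d$ | I.i.d. or hybrid | $\Theta(\rho(K,d,T))$ (Theorem 3.4) |

*Table 1: Rows that specify a dimension give the worst case over classes of at most that dimension. The data models are defined in Section 2.1.*

### 1.2 Related work

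**Apple tasting.** In the realizable case, the randomized algorithm of Helmbold et al. (2000) makes $O(\sqrt{dT})$ mistakes. Raman et al. (2024) classified the realizable rates and proved the agnostic bounds $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$. The closest earlier lower bound is that of Chase and Mehalel (2024), who showed that *deterministic* learners need an additional $\sqrt{\log T}$ factor for some classes. Their instances are realizable, so randomization removes that factor. Our bounds apply to every learner.

**Lower bounds for contextual bandits.** For $N$ policies and $K$ actions, Agarwal et al. (2012) proved a lower bound of order $\sqrt{KT\log N/\log K}$ by combining independent subproblems, a step that we also use. Chase, Ito and Mehalel (2025) obtained the tight order $\sqrt{KT\log(N/K)}$ for non-stochastic bandits with expert advice. Bounds in terms of $N$ do not settle our question, which requires a hard class whose dimension is much smaller than $\log N$. Li, Wang and Zhou (2019) found a necessary $\sqrt{\log T}$ factor for bandits with linear rewards. Their contexts change from stage to stage, whereas ours are identically distributed.

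**Techniques.** We use the change-of-measure inequality for bandits (Kaufmann, Cappé and Garivier, 2016) in the manner of Fano's inequality. Section 3 uses the fact that a pairwise independent family is a good sampler (Chor and Goldreich, 1989). Section 4 uses truncated likelihood ratios, a common device in detection problems (e.g., Butucea and Ingster, 2013). We truncate by stopping, which allows the observations to be chosen adaptively.

## 2 Preliminaries

### 2.1 Setup

There is a context space $\mathcal X$, an action set $\{0,1,\dots,K\}$, and a known class $\Pi$ of policies that map contexts to actions. The learner may randomize and knows the horizon $T$.

> **Model 1: Contextual bandit.** For $t=1,\dots,T$:
> 1. The environment holds a context $x_t$ and rewards $r_t(0),\dots,r_t(K)\in[-1,1]$.
> 2. The learner sees $x_t$ and chooses an action $a_t$.
> 3. The learner receives and observes $r_t(a_t)$.

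**Example 2.1 (Apple tasting).** Let $K=1$, and let action $1$ mean "accept". For a label $y_t\in\{0,1\}$, set $r_t(0)=0$ and $r_t(1)=2y_t-1$. The label is then observed exactly when the item is accepted. Since $\mathbb I(a\ne y_t)=y_t-r_t(a)$, regret in rewards equals regret in classification mistakes.

We consider three data models. In each, the sequence $(x_t,r_t)_{t\le T}$ is independent of the learner's random choices. In the *i.i.d.* model, the pairs $(x_t,r_t)$ are i.i.d. In the *hybrid* model, the contexts are i.i.d. and the rewards are arbitrary. In the *adversarial* model, both are arbitrary. A lower bound for the first model applies to the other two.

The *Littlestone dimension* of $\Pi$ is the optimal worst-case number of mistakes of a deterministic online predictor of an unknown $\pi\in\Pi$, when $\pi(x_t)$ is revealed after every round (Littlestone, 1988; Daniely et al., 2015). The *Natarajan dimension* is the largest size of a set of contexts, each with two designated actions, on which $\Pi$ realizes every combination of designated actions. It is at most the Littlestone dimension, and it equals the VC dimension when $K=1$.

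### 2.2 Regret and the covering bound

**Definition 2.2.** The regret of a learner is
$$R_T=\sup_{\pi\in\Pi}\ \mathbb E\Big[\sum_{t=1}^T r_t(\pi(x_t))-r_t(a_t)\Big].$$
The minimax regret of $\Pi$ is the infimum over learners of the supremum of $R_T$ over environments in the given model.

The next proposition records the covering bounds of Beygelzimer et al. (2011), Daniely and Helbertal (2013) and Raman et al. (2024) in the form we need. Appendix A gives the short proof.

**Proposition 2.3.** *Let $T\ge d\ge1$. The minimax regret is $O(\rho(K,d,T))$ in the adversarial model if $\Pi$ has Littlestone dimension at most $d$, and in the hybrid model if $\Pi$ has Natarajan dimension at most $d$.*

### 2.3 Planted problems

Both lower bounds use the following kind of instance. A *planted problem* consists of a horizon $n\ge3$, a context distribution $\mathcal D$, a prior $\nu$ over policies, and a bias $\epsilon\in(0,1/2]$. We require that
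$$p:=\Pr_{x\sim\mathcal D}[\pi(x)\ne0]$$
is the same for every $\pi$ in the support of $\nu$.

A hidden policy $\pi\sim\nu$ is drawn once, and the rounds are then i.i.d. with $x_t\sim\mathcal D$. Action $0$ has reward $0$. Each action $a\ne0$ has a reward in $\{-1,1\}$, with mean $\epsilon$ if $a=\pi(x_t)$ and mean $-\epsilon$ otherwise. The learner knows $\mathcal D$, $\nu$ and $\epsilon$. For $K=1$, this is apple tasting in which the label $\pi(x_t)$ is flipped with probability $(1-\epsilon)/2$.

Let $P$ be the joint law of $\pi$ and the learner's history. Let $Q$ be the law obtained when $\pi\sim\nu$ but every nonzero action has mean $-\epsilon$. Under $Q$, the history is independent of $\pi$. We write $\mathcal G_t$ for the $\sigma$-field generated by $\pi$ and the first $t$ rounds.

Let $A_t(a\mid x)$ be the probability that the learner plays $a$ in round $t$, given its history and $x_t=x$. Define
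$$W_t=\int\big(1-A_t(0\mid x)\big)\,d\mathcal D(x),\qquad \alpha_t=\int\mathbb I(\pi(x)\ne0)\,A_t(\pi(x)\mid x)\,d\mathcal D(x).$$
These are the conditional probabilities of playing a nonzero action and of playing a profitable one. Both are $\mathcal G_{t-1}$-measurable, the learner can compute $W_t$, and $\alpha_t\le\min\{p,W_t\}$. The *Bayes regret*, meaning the expected regret to the hidden policy, is
$$\epsilon\,\mathbb E_P\sum_{t=1}^n\big[(p-\alpha_t)+(W_t-\alpha_t)\big].\tag{1}$$

Let $B=pn$. We call a learner *frugal* if $\sum_{t\le n}W_t\le B$ on every history. It suffices to show that frugal learners seldom play profitable actions.

**Lemma 2.4.** *Suppose that every frugal learner satisfies $P(\sum_{t\le n}\alpha_t>B/6)\le1/2$. Then every learner has Bayes regret at least $\epsilon B/4$.*

*Proof.* Fix a learner, and let $\tau$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{s\le t}W_s\le B$. Since $W_t$ is known before round $t$, a second learner can follow the first for $\tau$ rounds and play $0$ afterwards. This second learner is frugal. Hence $\sum_{t\le\tau}\alpha_t\le B/6$ with probability at least $1/2$.

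Suppose that this event holds. If $\tau=n$, then $\sum_{t\le n}(p-\alpha_t)\ge5B/6$. If $\tau<n$, then $\alpha_{\tau+1}\le p\le B/3$ gives
$$\sum_{t\le\tau+1}(W_t-\alpha_t)\ge B-B/6-B/3=B/2.$$
All terms in (1) are nonnegative, so the lemma follows. ∎

Only profitable actions distinguish $P$ from $Q$, which gives the following inequality.

**Lemma 2.5.** *Let $\sigma\le n$ be a stopping time for $(\mathcal G_t)$. If $E\in\mathcal G_\sigma$ and $Q(E)\le1/\Lambda$ for some $\Lambda>1$, then*
$$P(E)\le\frac{3\epsilon^2\,\mathbb E_P\big[\sum_{t\le\sigma}\alpha_t\big]+\ln2}{\ln\Lambda}.$$

*Proof.* The relative entropy between signs with means $\epsilon$ and $-\epsilon$ is
$$\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{2\epsilon^2}{1-\epsilon^2}\le3\epsilon^2.$$
By the chain rule, the relative entropy of $P$ with respect to $Q$ on $\mathcal G_\sigma$ is at most $3\epsilon^2\mathbb E_P\sum_{t\le\sigma}\alpha_t$. By data processing, it is at least the binary relative entropy between $P(E)$ and $Q(E)$, which is at least $P(E)\ln\Lambda-\ln2$. ∎

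Finally, the dependence on $d$ comes from independent copies. In the *$m$-fold sum* of a planted problem, a context is a pair $(i,x)$, where $i$ is uniform in $[m]$ and $x\sim\mathcal D$ independently. The hidden policy is $(i,x)\mapsto\pi_i(x)$, where $\pi_1,\dots,\pi_m$ are independent draws from $\nu$. Rewards are generated as before. The next lemma is proved in Appendix A.

**Lemma 2.6.** *Suppose that every learner has Bayes regret at least $R$ in a planted problem with horizon $n=\lfloor T/m\rfloor$. Then for every learner in the $m$-fold sum with horizon $T$, some fixed choice of $(\pi_1,\dots,\pi_m)$ gives expected regret at least $mR/2$ to the hidden policy.*

## 3 Classes of Bounded Dimension

A natural first attempt is to hide one of $q$ disjoint sets of contexts. This produces no logarithm, because the learner can discard unpromising sets early and sample the others more often, as in median elimination (Even-Dar, Mannor and Mansour, 2006). We instead hide one of $q^3$ planes in $\mathbb F_q^3$. However a frugal learner distributes its samples, almost every plane receives at most twice its share of the budget.

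**The class.** Let $q\ge\max\{17,K\}$ be prime, and identify the actions $1,\dots,K$ with their distinct residues in $\mathbb F_q$. A context is a pair $(u,v)\in\mathcal X_q:=\mathbb F_q^2\times\mathbb F_q$. Each affine function $f:\mathbb F_q^2\to\mathbb F_q$ defines a policy
$$\pi_{q,f}(u,v)=\begin{cases}a&\text{if }f(u)=v+a\text{ for some }a\in\{1,\dots,K\},\\0&\text{otherwise.}\end{cases}$$
To obtain one class for all horizons, take the disjoint union of the spaces $\mathcal X_q$ over all such primes, and let $\pi_{q,f}$ equal $0$ outside $\mathcal X_q$. Let $\Pi_K$ be the set of all these policies.

**Lemma 3.1.** *The Littlestone dimension of $\Pi_K$ is at most $3$.*

*Proof.* A nonzero label $a$ at a context $(u,v)$ reveals both $q$ and the value $f(u)=v+a$. Consider the predictor that records these values. If the current context lies in $\mathcal X_q$ and its $u$ is in the affine hull of the recorded points, then $f(u)$ is determined, and the predictor outputs the correct label. Otherwise it outputs $0$.

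Every mistake therefore records a point outside the previous affine hull. There are at most three affinely independent points in $\mathbb F_q^2$. ∎

**Regret analysis.** Consider the planted problem in which $\mathcal D$ is uniform on $\mathcal X_q$ and $f$ is a uniformly random affine function. Then $p=K/q$ and $B=nK/q$. We first study frugal learners under $Q$.

**Lemma 3.2.** *Every frugal learner satisfies $Q\big(\sum_{t\le n}\alpha_t>2B/q\big)\le1/q$.*

*Proof.* Say that playing $a\ne0$ at the context $(u,v)$ *probes* the point $(u,v+a)$. Let $w_t(u,y)$ be the probability of probing $(u,y)$ in round $t$, given the preceding history, and let $w=\sum_{t\le n}w_t$.

Exactly $K$ of the $q^3$ contexts allow a given point to be probed. Together with frugality, this gives
$$0\le w(u,y)\le\frac{nK}{q^3}=\frac B{q^2},\qquad \sum_{u,y}w(u,y)=\sum_{t\le n}W_t\le B.$$
An action is profitable exactly when it probes the graph of $f$, so
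$$\sum_{t\le n}\alpha_t=\sum_{u,y}w(u,y)\,\mathbb I(f(u)=y).$$

Under $Q$, conditioning on the history fixes $w$ and leaves $f$ uniform. Each indicator then has mean $1/q$. Two indicators with different $u$ are independent. Two distinct indicators with the same $u$ cannot both equal one, so their covariance is negative. The sum therefore has conditional mean at most $B/q$, and conditional variance at most
$$\frac1q\sum_{u,y}w(u,y)^2\le\frac{B^2}{q^3}.$$
By Chebyshev's inequality, it exceeds $2B/q$ with probability at most $1/q$. ∎

To transfer this bound to $P$, we stop just before the threshold is crossed. Until that time, the learner has too little information to make the crossing likely.

**Lemma 3.3.** *For a suitable bias $\epsilon$, every learner has Bayes regret at least*
$$\min\Big\{\frac{nK}{8q},\ \frac{\sqrt{nK\ln q}}{20}\Big\}.$$

*Proof.* Set
$$\epsilon=\min\Big\{\frac12,\ \sqrt{\frac{q\ln q}{24B}}\Big\}.$$
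Fix a frugal learner, and let $\sigma$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{s\le t}\alpha_s\le2B/q$. This is a stopping time because $\alpha_{t+1}$ is $\mathcal G_t$-measurable. The event
$$E=\{\sigma<n\}=\Big\{\sum_{t\le n}\alpha_t>2B/q\Big\}$$
belongs to $\mathcal G_\sigma$, and $Q(E)\le1/q$ by Lemma 3.2. Since $q\ge17$, Lemma 2.5 gives
$$P(E)\le\frac{6\epsilon^2B/q+\ln2}{\ln q}\le\frac14+\frac14.$$

As $2B/q\le B/6$, Lemma 2.4 applies. Every learner has Bayes regret at least
$$\frac{\epsilon B}4=\min\Big\{\frac B8,\ \frac14\sqrt{\frac{Bq\ln q}{24}}\Big\}.$$
The claim follows from $Bq=nK$ and $4\sqrt{24}<20$. ∎

We now take $q$ of order $\max\{K,n^{1/3}\}$ and combine $\lfloor d/3\rfloor$ copies. The calculation is in Appendix B.

**Theorem 3.4.** *There is a universal constant $c>0$ with the following property. For every $K\ge1$ and $d\ge3$, there is a class with $K+1$ actions, and with Littlestone and Natarajan dimensions at most $d$, such that for every $T\ge d$, every learner has*
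$$R_T\ge c\,\rho(K,d,T)$$
*on some i.i.d. instance. For $K=1$ this is an apple tasting instance, and $\rho(1,d,T)=\sqrt{dT\ln(2T/d)}$. By Proposition 2.3, the bound is tight up to a universal constant.*

**Remark 3.5 (Multiclass classification).** Suppose that a classifier is told only whether its prediction is correct. With two labels this is full information, so the regret is $O(\sqrt{dT})$. With three labels, the logarithm is already necessary.

To see this, take the instance of Theorem 3.4 with $K=1$. Given $r=r_t(1)$, draw the label from $\{0,1,2\}$ with probabilities
$$\Big(\frac25,\ \frac{2+r}5,\ \frac{1-r}5\Big).$$
An apple tasting learner can simulate any multiclass learner by accepting whenever that learner predicts $1$ or $2$. The feedback for prediction $0$ is independent of $r$, so it can be simulated without accepting.

Predictions $0$ and $1$ incur one fifth of the expected regret of rejecting and accepting, respectively. Prediction $2$ is correct no more often than prediction $1$, because $\epsilon\le1/2$. The multiclass regret is therefore at least one fifth of the apple tasting regret, and so is $\Omega(\sqrt{dT\ln(2T/d)})$.

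## 4 Linear Classifiers

We next turn to apple tasting with the halfspaces $z\mapsto\mathbb I(\langle v,z\rangle\ge0)$. We replace planes over a finite field by thin slabs on a sphere. Membership in a random slab is not pairwise independent, so Lemma 3.2 no longer applies. We show instead that, after a truncation, the posterior weight of the slabs through a fresh context almost never doubles.

### 4.1 Slabs on the sphere

Let $\mathcal D$ be uniform on the unit sphere $S^3\subset\mathbb R^4$. For $\theta\in(0,1/2]$ and $w\in S^3$, define
$$\pi_w(x)=\mathbb I\big(|\langle w,x\rangle|\le\theta\big)=\mathbb I\big(\theta^2\|x\|^2-\langle w,x\rangle^2\ge0\big).$$
This is a halfspace in the ten features $(x_ix_j)_{i\le j}$. We let the learner see $x$ itself, which can only help it.

The prior $\nu$ draws $w$ uniformly from $S^3$. By symmetry, $p=\Pr_x[\pi_w(x)=1]$ also equals $\Pr_w[\pi_w(x)=1]$ for every $x$. Let
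$$\psi(x,x')=\Pr_w[\pi_w(x)=\pi_w(x')=1]\le p.$$

**Lemma 4.1.** *We have $\theta\le p\le2\theta$. Moreover, if $\mu$ is a measure on $S^3$ with $\mu\le n\mathcal D$ and total mass at most $pn$, then for every $x$,*
$$\int\psi(x,x')^2\,d\mu(x')\le5np^{13/3}.$$

*Proof.* The projection of a uniform point of $S^3$ onto a two-dimensional subspace is uniform on the unit disk. A central strip of width $2\theta$ in that disk has area between $4\theta\sqrt{1-\theta^2}$ and $4\theta$. Dividing by the area of the disk gives the bounds on $p$.

Let $\phi$ be the angle between $x$ and $x'$, and project $w$ onto their span. The two strips intersect in a parallelogram of area $4\theta^2/\sin\phi$. Since $\theta\le p$ and the disk has area greater than $3.1$,
$$\psi(x,x')^2\le\frac53\cdot\frac{p^4}{\sin^2\phi}.$$

For $x'\sim\mathcal D$, the angle has density $(2/\pi)\sin^2\phi$ on $[0,\pi]$. Hence, for $s\in(0,1]$,
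$$\int\frac{\mathbb I(\sin\phi\le s)}{\sin^2\phi}\,d\mathcal D(x')=\frac4\pi\arcsin s\le2s.$$
Use $\mu\le n\mathcal D$ where $\sin\phi\le s$, and use the bound on the total mass elsewhere. This gives
$$\int\psi(x,x')^2\,d\mu(x')\le\frac53p^4\Big(2sn+\frac{pn}{s^2}\Big).$$
Taking $s=p^{1/3}$ completes the proof. ∎

### 4.2 Regret

We choose
$$\theta=n^{-1/4},\qquad\Lambda=n^{1/30},\qquad I=\frac{\ln\Lambda}{72},\qquad\epsilon=\frac1p\sqrt{\frac In}.$$
Throughout this subsection, $n$ exceeds a sufficiently large universal constant $n_0$. In particular, $\epsilon\le1/3$, $p\le1/72$ and $\Lambda\ge2^8$.

Fix a frugal learner. For a given $w$, the likelihood ratio of $P$ to $Q$ after $t$ rounds is
$$L_t(w)=\prod_{s\le t}\big(1+a_s\pi_w(x_s)\xi_s\big),$$
where $\xi_s=2\epsilon/(1-\epsilon)$ if $r_s(1)=1$, and $\xi_s=-2\epsilon/(1+\epsilon)$ otherwise. Under $Q$, the variable $\xi_s$ is independent of the past and of $(x_s,a_s)$. It satisfies
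$$\mathbb E_Q\,\xi_s=0,\qquad\mathbb E_Q\,\xi_s^2=\frac{4\epsilon^2}{1-\epsilon^2}\le5\epsilon^2,\qquad|\xi_s|\le3\epsilon\le1.$$

Let $\sigma_w$ be the first time at which $L_t(w)>\Lambda$, or $n$ if there is no such time. Define
$$M_t(x)=\int L_{t\wedge\sigma_w}(w)\,\pi_w(x)\,d\nu(w).$$
This is a truncated, unnormalized posterior probability that $x$ is profitable. We have $M_0(x)=p$. One round at most doubles a likelihood ratio, so $M_t(x)\le2\Lambda p$.

**Lemma 4.2.** *For every $x$ and every $t\le n$, we have $Q(M_t(x)>2p)\le p/(2\Lambda)$.*

*Proof.* The increments of $M_t(x)$ are
$$M_t(x)-M_{t-1}(x)=a_t\xi_t\int\mathbb I(\sigma_w\ge t)\,L_{t-1}(w)\,\pi_w(x)\pi_w(x_t)\,d\nu(w).$$
Thus $M_t(x)$ is a martingale under $Q$. When $\sigma_w\ge t$ we have $L_{t-1}(w)\le\Lambda$, so the integral is at most $\Lambda\psi(x,x_t)$. In particular, the increments are bounded in absolute value by $b=3\epsilon\Lambda p$.

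Define $d\mu(x')=\sum_{t\le n}A_t(1\mid x')\,d\mathcal D(x')$. By frugality, $\mu$ satisfies the hypotheses of Lemma 4.1 on every history. The sum of the conditional variances of the increments is therefore at most
$$5\epsilon^2\Lambda^2\int\psi(x,x')^2\,d\mu(x')\le25\epsilon^2\Lambda^2np^{13/3}=25I\Lambda^2p^{7/3}=:V.$$

Freedman's inequality (Freedman, 1975) states that a martingale with these two bounds exceeds its initial value by $\lambda$ with probability at most $\exp(-\lambda^2/(2V+2b\lambda/3))$. With $\lambda=p$, we obtain
$$Q(M_t(x)>2p)\le\exp\Big(-\frac1{50I\Lambda^2p^{1/3}+2\epsilon\Lambda}\Big).$$
The denominator is $O(n^{-1/60}\ln n)$, so the right side decays faster than every power of $n$. Since $p/(2\Lambda)\ge n^{-17/60}/2$, the lemma holds for $n>n_0$. ∎

**Lemma 4.3.** *For $n>n_0$, every learner has Bayes regret at least $\frac14\sqrt{n\ln n/2160}$.*

*Proof.* We verify the hypothesis of Lemma 2.4. Fix a frugal learner, let $w$ be the hidden direction, and write $\sigma=\sigma_w$.

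The variable $\mathbb I(\sigma\ge t)\alpha_t$ is $\mathcal G_{t-1}$-measurable. We change measure to $Q$, under which $w$ is independent of the history, and integrate over $w$:
$$\begin{aligned}
\mathbb E_P\sum_{t\le\sigma}\alpha_t
&=\sum_{t\le n}\mathbb E_Q\big[\mathbb I(\sigma\ge t)\,L_{t-1}(w)\,\alpha_t\big]\\
&\le\sum_{t\le n}\mathbb E_Q\int A_t(1\mid x)\,M_{t-1}(x)\,d\mathcal D(x).
\end{aligned}$$
By frugality, the part where $M_{t-1}(x)\le2p$ contributes at most $2pB$. By Lemma 4.2, the remaining part contributes at most $n\cdot2\Lambda p\cdot p/(2\Lambda)=pB$. Hence
$$\mathbb E_P\sum_{t\le\sigma}\alpha_t\le3pB.\tag{2}$$

We next show that the truncation is unlikely to occur. Let $E=\{L_\sigma(w)>\Lambda\}\in\mathcal G_\sigma$. Optional stopping gives $\mathbb E_QL_\sigma(w)=1$, so $Q(E)\le1/\Lambda$. Since $\epsilon^2pB=I$, Lemma 2.5 and (2) yield
$$P(E)\le\frac{9I+\ln2}{\ln\Lambda}\le\frac14.$$

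Outside $E$ we have $\sigma=n$. Markov's inequality and (2) now give
$$P\Big(\sum_{t\le n}\alpha_t>B/6\Big)\le P(E)+\frac{3pB}{B/6}\le\frac14+18p\le\frac12.$$
By Lemma 2.4, every learner has Bayes regret at least $\epsilon B/4=\sqrt{In}/4$, and $I=(\ln n)/2160$. ∎

Placing $\lfloor d/10\rfloor$ copies in orthogonal coordinate blocks gives the theorem. The details are in Appendix C.

**Theorem 4.4.** *For all $T\ge d\ge10$, apple tasting with halfspaces in $\mathbb R^d$ has minimax regret $\Theta(\sqrt{dT\ln(2T/d)})$ in both the i.i.d. and the hybrid model. The lower bound holds with a known context distribution and with labels generated by a halfspace under random classification noise.*

## 5 Conclusion

One-sided feedback raises the worst-case regret of online classification by a factor of order $\sqrt{\log(2T/d)}$. Running Exp4 on a cover is therefore minimax optimal for apple tasting and for contextual bandits, as a function of the dimension, the number of actions and the horizon. The additional factor comes from the cost of exploration: a learner who could accept items for free would see every label.

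Several questions remain. Our theorems do not cover Littlestone dimensions one and two, or halfspaces in fewer than ten dimensions. They also do not say that every class pays the logarithm. A fixed finite class, for example, has regret $O(\sqrt T)$. Which combinatorial property decides whether a given class pays it, and which intermediate rates occur?

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC, 2021.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
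- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- C. Butucea and Y. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
- Z. Chase and I. Mehalel. Deterministic apple tasting. Preprint, 2024.
- B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.
- A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. COLT, 2013.
- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
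- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- D. Haussler and P. Long. A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A*, 1995.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. COLT, 2024.

## A Proofs for Section 2

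**Proof of Proposition 2.3.** The regret never exceeds $2T$, so it suffices to prove the bound $O(\sqrt{KdT\ln(2KT/d)})$. We use the guarantee of Exp4 (Auer et al., 2002): with $N$ experts and $K+1$ actions, its expected regret to the best expert is $O(\sqrt{KT\ln N})$ on every fixed sequence of advice and rewards in $[-1,1]$.

*Littlestone dimension.* We follow Ben-David, Pál and Shalev-Shwartz (2009). Take a deterministic predictor with mistake bound $d$. An expert simulates this predictor on the contexts, overrides its output in at most $d$ prescribed rounds, and feeds the resulting actions back as labels. In each prescribed round it uses a prescribed one of the $K$ other actions.

On every context sequence, each policy agrees with some expert. The number of experts is at most
$$\sum_{i\le d}\binom TiK^i\le(eKT/d)^d,$$
and running Exp4 on them gives the bound.

*Natarajan dimension.* We follow Beygelzimer et al. (2011). By Haussler and Long (1995), the number of restrictions of $\Pi$ to $T$ contexts is at most
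$$\sum_{i\le d}\binom Ti\binom{K+1}2^i\le(eK^2T/d)^d=:N.$$
Let $\tau=\lceil\sqrt{T\ln N}\rceil$. If $\tau\ge T$, the bound $2T$ suffices. Otherwise, play $0$ for $\tau$ rounds, choose one policy for each restriction to $x_1,\dots,x_\tau$, and run Exp4 on these representatives.

Let $Z$ be the largest number of rounds on which two policies disagree, among pairs that agree on the first $\tau$ contexts. Given the multiset of contexts, their order is uniformly random. A pair with at least $j$ disagreements agrees on the first $\tau$ contexts with probability at most $e^{-j\tau/T}$. Thus $\Pr[Z\ge j]\le N^2e^{-j\tau/T}$, and $\mathbb EZ\le(T/\tau)(2\ln N+1)$.

The regret is at most
$$2\tau+2\,\mathbb EZ+O(\sqrt{KT\ln N})=O(\sqrt{KT\ln N}),$$
and $\ln N=O(d\ln(2KT/d))$. ∎

**Proof of Lemma 2.6.** In each round, consider the mean reward of the hidden policy's action minus the mean reward of the learner's action. This difference is nonnegative, and the Bayes regret is the expectation of its sum over the rounds.

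Fix a copy $i$. Condition on the sequence of copy indices and on the hidden policies of the other copies. If copy $i$ occurs at least $n$ times, the learner's behavior on its first $n$ occurrences defines a learner for the original planted problem, since all other rounds can be simulated without knowing $\pi_i$. These occurrences contribute at least $R$ in expectation.

The number of occurrences is binomial with mean $T/m$. It is at least $\lfloor T/m\rfloor=n$ with probability at least $1/2$ (Kaas and Buhrman, 1980). Summing over the copies gives Bayes regret at least $mR/2$, and some fixed tuple of policies attains at least this average. ∎

## B Proofs for Section 3

**Proof of Theorem 3.4.** Let $m=\lfloor d/3\rfloor$. The class consists of all policies $(i,x)\mapsto\pi_i(x)$ with $\pi_1,\dots,\pi_m\in\Pi_K$. It does not depend on $T$. Running the predictor of Lemma 3.1 separately on each copy shows that its Littlestone dimension, and hence its Natarajan dimension, is at most $3m\le d$.

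Given $T\ge d$, let $n=\lfloor T/m\rfloor\ge3$. By Bertrand's postulate, there is a prime $q$ with
$$\max\{17,K,\lceil n^{1/3}\rceil\}\le q\le\max\{34,2K,4n^{1/3}\}.$$
Then $q^4\ge nK$, so $\ln q\ge\frac14\ln(nK)$. We also have
$$\frac{nK}q\ge\min\Big\{\frac n{34},\ \frac{Kn^{2/3}}4\Big\},\qquad Kn^{2/3}\ge\sqrt{nK\,(nK)^{1/3}}\ge\sqrt{\frac{nK\ln(nK)}3}.$$
By Lemma 3.3, one copy therefore has Bayes regret at least $c_1\min\{n,\sqrt{nK\ln(nK)}\}$, for a universal $c_1>0$.

Lemma 2.6 gives a fixed i.i.d. instance with
$$R_T\ge\frac{c_1}2\min\Big\{mn,\ \sqrt{K\,m\,(mn)\ln(nK)}\Big\}.$$
The claimed bound follows from $mn\ge T/2$, $m\ge d/5$ and $n\ge\lfloor3T/d\rfloor\ge2T/d$. For $K=1$, the inequality $\ln(2y)\le y$ shows that $\rho(1,d,T)=\sqrt{dT\ln(2T/d)}$. ∎

## C Proofs for Section 4

**Proof of Theorem 4.4.** The class has VC dimension $d$, so Proposition 2.3 gives the upper bound.

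For the lower bound, we first extend Lemma 4.3 to $3\le n\le n_0$. Take $\theta=1/4$ and $\epsilon=1/3$, so that $p\in[1/4,1/2]$. Since $\mathbb E_P\alpha_1=pW_1$, the first round alone contributes
$$\epsilon\big(p+(1-2p)W_1\big)\ge1/12$$
to (1). Hence there is a universal $c_2>0$ such that, for every $n\ge3$, some planted problem with slabs has Bayes regret at least $c_2\sqrt{n\ln n}$.

Let $m=\lfloor d/10\rfloor$ and $n=\lfloor T/m\rfloor\ge10$, and consider the $m$-fold sum. Represent the context $(i,x)$ by the vector in $\mathbb R^d$ that has the ten quadratic features of $x$ in its $i$th coordinate block and zeros elsewhere. For any tuple of hidden slabs, concatenate their coefficient vectors and pad with zeros. The resulting halfspace equals the hidden policy, and the labels are its outputs flipped independently with probability $(1-\epsilon)/2$.

By Lemma 2.6, every learner has regret at least $(c_2/2)\,m\sqrt{n\ln n}$ on one of these instances. Since $mn\ge T/2$, $m\ge d/20$ and $n\ge2T/d$, this is $\Omega(\sqrt{dT\ln(2T/d)})$. ∎
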